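\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{E}}
\newcommand{\tE}{\widetilde{E}}
\newcommand{\bE}{\overline{E}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{Estimating Network Structure When Most Events Are Missed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Bernoulli autoregressive (BAR) process describes events on $M$ nodes through a matrix with $s$ nonzero entries, whose rows have $\ell_1$ norm at most $r$. Suppose that over $T$ periods each event is recorded with probability $p$. Mark, Raskutti and Willett bounded the estimation error for $r=1$ and $p>1/\pi$, and asked whether the network is identifiable for smaller $p$. We show that it is, for every $r$ and every $p>0$, with squared error of order $s\log M/T$ for fixed $p$. Our main results concern the cost of letting $p$ tend to zero, which has a sharp threshold at $r=4$. For $r<4$, a polynomial-time estimator has squared error $s\log M/(p^qT)$ with $q=O(\log\rho/\log\log\rho)$, where $\rho$ is the largest in-degree. For every $r>4$, any such bound requires $q\ge M^{\Omega(1)}$, whatever the estimator. In the setting of Mark et al., if the columns also have $\ell_1$ norm at most two, we attain $s\log M/(p^2T)$ for all $p$ and prove a matching lower bound.
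\end{abstract}

\section{Introduction}

Crimes, infections and neural spikes are events that occur at the nodes of a network and change the chance of later events elsewhere. Autoregressive point process models are a standard tool for learning these influences. The records used to fit them often contain only a small share of the events, and an unrecorded event influences the future just as much as a recorded one.

For linear time series the cost of such gaps is well understood. Estimation rests on pairs of measurements, a pair survives with probability $p^2$, and so $T$ periods are worth about $p^2T$ complete ones. In a nonlinear model, an unbiased correction involves products of many measurements and can be far more costly. This paper shows when that extra cost can be avoided and when it cannot.

\subsection{Problem Formulation}

We use the model of \cite{mrw}. Let $\sigma(z)=1/(1+e^{-z})$. The initial state $X_0\in\{0,1\}^M$ has an arbitrary law. Given the past, the coordinates of $X_t$ are independent, and
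\begin{equation}
X_t\sim\text{Bernoulli}\big(\sigma(\nu+A^*X_{t-1})\big),\qquad Z_t=W_t\odot X_t .
\end{equation}
The $W_{t,i}$ are i.i.d.\ Bernoulli$(p)$ and independent of $X$. We observe only $Z_1,\dots,Z_T$, where $T\ge2$. The rate $p\in(0,1]$ is known, while $\nu$ and $A^*$ are unknown.

It is convenient to work with the spins $S_t=2X_t-\mathbf 1$. They satisfy
\[
\E[S_t\mid S_{t-1}]=\tanh(h^*+J^*S_{t-1}),\qquad J^*=A^*/4,\quad h^*=\nu/2+A^*\mathbf 1/4 .
\]
We assume that each row $\theta_m^*=(h_m^*,J_m^*)$ belongs to
\[
\Theta=\Theta(r,b)=\{(h_m,J_m):\ |h_m|\le b,\ \|J_m\|_1\le r/4\}.
\]
Thus the rows of $A^*$ have $\ell_1$ norm at most $r$, and the bias is bounded. When $\nu=0$ one may take $b=r/4$. Write $\rho_m=\|J^*_m\|_0$, $\rho=\max_m\rho_m$ and $s=\|A^*\|_0$.

\section{Related Work}

Sparse BAR processes with complete data were analyzed by Hall, Raskutti and Willett \cite{hall}. For linear models with missing data, Loh and Wainwright \cite{lw12,lw15} studied unbiased nonconvex losses and their stationary points. Dalle and De Castro \cite{dalle} obtained upper and lower bounds with effective sample size $p^2T$ for Gaussian autoregressions. Their estimator applies the Dantzig selector \cite{ct} to the Yule--Walker equations.

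For Ising models, Goel, Kane and Klivans \cite{gkk} observed that the interaction screening loss of \cite{vuffray} factorizes and can therefore be corrected exactly for independent failures. Their sample complexity is exponential in $1/p$, and they ask for a better dependence. Interaction screening has also been applied to dynamics \cite{dutt}, and \cite{jaya} learns Ising models from low-order statistics. Choudhury, Verchand, Samworth and Pananjady \cite{cvsp} give minimax bounds for logistic regression with missing covariates whose law is arbitrary. In a BAR process the law of the covariates is generated by the parameter being estimated. Our sharper upper bounds exploit this, and our lower bounds have to respect it.

\subsection{Missing Events in a BAR Process}

The closest work is that of Mark, Raskutti and Willett \cite{mrw}. They minimize an unbiased estimate of the degree-$q$ Taylor polynomial of the negative log-likelihood, written without a bias term. For $r=1$, $p>1/\pi$ and $T\gtrsim\rho^2\log(MT)$, their Theorem 4.1 gives
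\begin{equation}\label{eq:old}
\|\widehat A-A^*\|_F^2\lesssim\frac{s\log^2(MT)}{T(\pi p-1)^2}+\frac{s}{(p\pi)^{2q}}
\end{equation}
with probability $1-1/T$. For stationary points of their loss, the squared error bound decays only as $T^{-1/2}$. They leave open both identifiability for $p\le1/\pi$ and a faster rate for stationary points.

\subsection{Contributions}
\begin{itemize}
\item We answer both questions, for every $p$ and $r$. This step adapts ideas from \cite{gkk,hall,lw15,mrw}.
\item We give estimators that take only low-order moments from the data and simulate the others from the current fit. For every $r<4$ the cost of missing events falls to $p^{-O(\log\rho/\log\log\rho)}$. For weakly coupled networks it falls to $p^{-2}$, which we show is optimal.
\item We prove that the threshold $r=4$ is sharp. Above it, a network can carry a hidden bit that masks a change in its own weights for $p^{-M^{\Omega(1)}}$ periods.
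\end{itemize}

\section{Proposed Estimation Procedure}

Every function $f(x,y)$ on $\{\pm1\}^M\times\{\pm1\}^M$ has a unique multilinear expansion $f=\sum_Bc_B(f)\chi_B$, where $\chi_B$ is the product of the variables indexed by $B$. We use this expansion to evaluate $f$ off the cube. Put
\[
\widehat S_t=2Z_t/p-\mathbf 1,\qquad \hE f=\frac1{T-1}\sum_{t=1}^{T-1}f(\widehat S_t,\widehat S_{t+1}).
\]
Given $X$, the entries of $\widehat S$ are independent with mean $S$. Hence $\hE f$ is unbiased for the complete-data average of $f$. For a row $\theta_m$ write $u_m(x)=h_m+J_m^\top x$, and set $x_0=1$. Each procedure below returns $\widehat A=4\widehat J$.

\subsection{Definition of the Unbiased Loss}

The interaction screening loss is $f_m(x,y)=\exp(-y_mu_m(x))$. Its multilinear form is
\begin{equation}\label{eq:product}
f_m(x,y)=\sum_{v=\pm1}\frac{1+vy_m}{2}\,e^{-vh_m}\prod_{j=1}^M(\cosh J_{mj}-vx_j\sinh J_{mj}).
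\end{equation}
Our first estimator takes, for each row, any stationary point over $\Theta$ of
\begin{equation}\label{eq:est1}
\hE f_m+\lambda\|J_m\|_1 .
\end{equation}
A point $\widehat\theta_m\in\Theta$ is stationary if the gradient $g$ of the smooth part at $\widehat\theta_m$ satisfies
\begin{equation}\label{eq:vi}
\langle g,\theta_m-\widehat\theta_m\rangle+\lambda(\|J_m\|_1-\|\widehat J_m\|_1)\ge0\quad\text{for all }\theta_m\in\Theta .
\end{equation}

\subsection{Simulating the Higher-Order Terms}

Estimating a monomial of degree $k$ inflates the variance by about $p^{-k}$, while dropping it creates a bias. We instead compute its mean under the current fit, in the spirit of simulated moments \cite{mcf}.

Start from $\theta^0=0$. For $n=0,\dots,n_*$, where $n_*=\lceil13\log T\rceil$, simulate a fresh, fully observed path of length $T^2$ with parameter $\theta^n$. Let $\tE_n$ be the average over its consecutive pairs. Split $f_m=f_m^{\le q}+f_m^{>q}$ according to multilinear degree, and let $\theta_m^{n+1}$ be any stationary point over $\Theta$ of
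\begin{equation}\label{eq:est2}
\hE f_m^{\le q}+\tE_nf_m^{>q}+\lambda_n\|J_m\|_1,\qquad\lambda_n=C_1(\lambda+2^{-n}).
\end{equation}
Here and below $C_1$ is a sufficiently large constant depending on $r$ and $b$. The output is the last iterate.

\subsection{An Estimator Based on Pairs}

Let $\psi(u)=\tanh u-u$. The true parameter satisfies the Yule--Walker equations up to a term involving $\psi$, and we simulate that term. With the same start and number of rounds, and with $\kappa=C_1\lambda$, let $\theta_m^{n+1}$ solve the linear program
\begin{equation}\label{eq:est3}
\min_{\theta_m\in\Theta(1,1/4)}\|J_m\|_1\quad\text{subject to}\quad
\max_{0\le j\le M}\Big|\hE[(y_m-u_m)x_j]-\tE_n[\psi(u_m^n)x_j]\Big|\le\tau_n ,
\end{equation}
where $\tau_n=0.96^n+100\kappa$. If a program is infeasible we return zero. Both \eqref{eq:est2} and \eqref{eq:est3} also return zero when $\lambda>1$.

\section{Learning Rates}

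We address three questions. How accurate are these estimators? Can they be computed efficiently? Could any method do better? Fix $\delta\in(0,1/2]$ and let $\Lambda=\log(2M/\delta)$. The constants in $\lesssim$ depend only on $r$ and $b$.

\subsection{Statistical Error}

\begin{theorem}[Accuracy at every observation rate]\label{thm:main}
Let $p\in(0,1]$ and $T\ge2$. In each case below, with probability at least $1-\delta$,
\[
\|\widehat A-A^*\|_F^2\lesssim\min\{s\lambda^2,\ M\lambda\}.
\]
\begin{itemize}
\item[(a)] The radii $r,b$ are arbitrary, $\widehat A$ is given by \eqref{eq:est1}, and
\[
\lambda=C_1\Big(\frac{e^{r/\sqrt p}}{p}\sqrt{\frac\Lambda T}+\frac{e^{r/p}}{p^2}\,\frac\Lambda T\Big).
\]
\item[(b)] We have $r<4$, and $\widehat A$ is given by \eqref{eq:est2} with an integer $q\ge q_0(r,b)$ such that $q^q\ge(\rho+1)^2$. Here
\[
\lambda=\sqrt{\Lambda/(p^qT)} .
\]
\item[(c)] We have $r=1$ and $b=1/4$, every column of $A^*$ has $\ell_1$ norm at most $2$, and $\widehat A$ is given by \eqref{eq:est3}. Here
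\[
\lambda=\sqrt{\Lambda/(p^2T)} ,
\]
and in addition $\max_{m,j}|\widehat A_{mj}-A^*_{mj}|\lesssim\lambda$.
\end{itemize}
\end{theorem}

Part (a) shows that $A^*$ is identifiable for every $p>0$. In the setting of \eqref{eq:old} it gives $s\log(MT)/T$, with a universal constant, whenever $T\gtrsim\log(MT)$. This removes a logarithm, the pole at $p=1/\pi$, the truncation term and the factor $\rho^2$ in the required sample size.

Part (b) covers all the networks in \eqref{eq:old}, and its exponent can be taken to be $q=O(\log\rho/\log\log\rho)$ as $\rho$ grows. Part (c) covers those that also satisfy the column bound. For them the dependence on $p$ is the same as in a linear model, however large the in-degrees are.

\subsection{Optimization Error}

Parts (a) and (b) hold at every stationary point, so nonconvexity does not slow the rate. Approximate stationarity is enough.

\begin{prop}\label{prop:opt}
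If $\lambda\le1$, then in each case of Theorem \ref{thm:main} an estimate with the stated guarantee can be computed with a number of operations polynomial in $M$ and $T$.
\end{prop}

\subsection{Lower Bounds}

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Let $\gamma\in(0,1)$, $M\ge M_0(\gamma)$, $2\le s\le M^{2-\gamma}$ and $\lambda=\sqrt{\log M/(p^2T)}\le1$. Let $\nu=0$ and let $X_0$ be uniform. For every estimator there is an $A^*$ with at most $s$ nonzero entries, and with all row and column $\ell_1$ norms at most $1$, such that
\[
\|\widehat A-A^*\|_F^2\ge c_\gamma\min\{s\lambda^2,\ M\lambda\}
\]
with probability at least $1/2$.
\end{theorem}

In this range, Theorem \ref{thm:main}(c) is therefore optimal jointly in $s,M,T$ and $p$. Part (a) is optimal for each fixed $p$ when $r\ge1$. The next result shows that the condition $r<4$ in part (b) cannot be replaced by any larger bound.

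\begin{theorem}[Threshold at $r=4$]\label{thm:hard}
There is a universal $c>0$ with the following property. Let $r>4$, $b\ge1/2$ and $M\ge M_0(r)$. There exist $p\in(0,1/M)$, a bias $\nu$, a law for $X_0$, and two matrices $A^0,A^1$, both giving rows in $\Theta(r,b)$, such that for $T\le p^{-M^c}$ every estimator satisfies
\[
\max_{i=0,1}\ \mathbb P_{A^i}\big(\|\widehat A-A^i\|_F>p\big)\ge1/5 .
\]
\end{theorem}

Consider a guarantee $\|\widehat A-A^*\|_F^2\lesssim s\Lambda/(p^{q}T)$ that holds for all $p$ and $T$, with $q$ depending on $M$. For $r<4$ it is achievable with $q=O(\log M/\log\log M)$. For $r>4$, taking $\delta=1/10$ and $T=\lfloor p^{-M^c}\rfloor$ shows that it forces $q\ge M^c-5$ for large $M$. Both lower bounds hold even if $W$ is observed.

The proof of Theorem \ref{thm:hard} builds reliable gates from noisy nodes, following von Neumann \cite{vn}, and uses them to run the private protocol of \cite{bgw}. Viewing observations as probes of a private circuit follows Ishai, Sahai and Wagner \cite{isw}. Circuits have been embedded in graphical models to prove computational hardness \cite{bmv}, whereas our conclusion is statistical. Logistic models that agree on all small sets of covariates also underlie the lower bound of \cite{cvsp}. Here the network must generate those covariates itself, without revealing their law.

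\section{Conclusion}

A BAR network can be learned at every observation rate, and the cost of a low rate changes sharply at coupling strength $r=4$. Several questions remain. Outside the conditions of Theorem \ref{thm:main}(c), we place the best exponent for $r<4$ only between $2$ and $O(\log\rho/\log\log\rho)$. We do not determine the exponent at $r=4$. The initial law in Theorem \ref{thm:hard} is known to the estimator but is not stationary. Finally, all our estimators take $p$ as known.

\begin{thebibliography}{99}\small
\bibitem{al} G. Asharov and Y. Lindell. A full proof of the BGW protocol for perfectly secure multiparty computation. \emph{J. Cryptology}, 2017.
\bibitem{bgw} M. Ben-Or, S. Goldwasser and A. Wigderson. Completeness theorems for non-cryptographic fault-tolerant distributed computation. \emph{STOC}, 1988.
\bibitem{bmv} A. Bogdanov, E. Mossel and S. Vadhan. The complexity of distinguishing Markov random fields. \emph{RANDOM}, 2008.
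\bibitem{ct} E. Cand\`es and T. Tao. The Dantzig selector. \emph{Ann. Statist.}, 2007.
\bibitem{cvsp} J. R. Choudhury, K. A. Verchand, R. J. Samworth and A. Pananjady. Assumption-lean logistic regression with missing covariates. arXiv:2610.07292.
\bibitem{dalle} G. Dalle and Y. De Castro. Minimax estimation of partially-observed vector autoregressions. arXiv:2106.09327.
\bibitem{dutt} A. Dutt, A. Lokhov, M. Vuffray and S. Misra. Exponential reduction in sample complexity with learning of Ising model dynamics. arXiv:2104.00995.
\bibitem{foll} H. F\"ollmer. A covariance estimate for Gibbs measures. \emph{J. Funct. Anal.}, 1982.
\bibitem{gkk} S. Goel, D. Kane and A. Klivans. Learning Ising models with independent failures. \emph{COLT}, 2019.
\bibitem{hall} E. Hall, G. Raskutti and R. Willett. Inference of high-dimensional autoregressive generalized linear models. Preprint, 2016.
\bibitem{isw} Y. Ishai, A. Sahai and D. Wagner. Private circuits: securing hardware against probing attacks. \emph{CRYPTO}, 2003.
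\bibitem{jaya} A. Jayakumar, S. Shukla, M. Vuffray, A. Lokhov and S. Misra. Computationally sufficient statistics for Ising models. arXiv:2602.12449.
\bibitem{lw12} P.-L. Loh and M. Wainwright. High-dimensional regression with noisy and missing data. \emph{Ann. Statist.}, 2012.
\bibitem{lw15} P.-L. Loh and M. Wainwright. Regularized M-estimators with nonconvexity. \emph{JMLR}, 2015.
\bibitem{mrw} B. Mark, G. Raskutti and R. Willett. Estimating network structure from incomplete event data. \emph{AISTATS}, 2019. arXiv:1811.02979.
\bibitem{mcf} D. McFadden. A method of simulated moments for estimation of discrete response models without numerical integration. \emph{Econometrica}, 1989.
\bibitem{vn} J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. \emph{Automata Studies}, 1956.
\bibitem{pw} Y. Polyanskiy and Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. \emph{Convexity and Concentration}, 2017.
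\bibitem{vuffray} M. Vuffray, S. Misra, A. Lokhov and M. Chertkov. Interaction screening: efficient and sample-optimal learning of Ising models. \emph{NIPS}, 2016.
\end{thebibliography}

\appendix
\section*{Supplementary Material}

Section \ref{s:not} collects notation. Section \ref{s:stat} states the lemmas behind the upper bounds, and Sections \ref{s:statproof} and \ref{s:opt} give the proofs. Sections \ref{s:low} and \ref{s:lowproof} do the same for the lower bounds.

\section{Notation and Preliminary Remarks}\label{s:not}

\begin{itemize}
\item $\beta=r/4$, $F_m=\tanh u_m^*$ and $F_B=\prod_{m\in B}F_m$.
\item $\pi_\theta$ is the stationary law of the spins under $\theta$. It is unique because all transitions have positive probability. In this supplement $\pi=\pi_{\theta^*}$.
\item $E_\theta$ is expectation over a stationary pair $(S_t,S_{t+1})$.
\item $P$ is the true transition operator, so $P\chi_B=F_B$.
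\item $\bE f=\frac1{T-1}\sum_{t=1}^{T-1}\E[f(S_t,S_{t+1})\mid S_{t-1}]$.
\item $[f]_\omega=\sum_B\omega^{|B|}|c_B(f)|$ for $\omega\ge1$.
\item $|f|_*=\max_B|\pi(f\chi_B)|$ for functions of $x$ alone.
\end{itemize}

Since $\chi_B\chi_{B'}=\chi_{B\triangle B'}$, we have $[fg]_\omega\le[f]_\omega[g]_\omega$ and $|fg|_*\le[f]_1|g|_*$. The derivative of $f_m$ in coordinate $j\in\{0,\dots,M\}$ of $\theta_m$ therefore satisfies
\begin{equation}\label{eq:grad}
\partial_jf_m=x_j(\sinh u_m-y_m\cosh u_m),\qquad[\partial_jf_m]_\omega\le\omega^2e^{b+\omega\beta}.
\end{equation}
The absolute values of the Taylor coefficients of $\tanh$ are the coefficients of $\tan$. So $[\tanh u]_\omega\le\tan[u]_\omega$ and $[\psi(u)]_\omega\le\tan[u]_\omega-[u]_\omega$ whenever $[u]_\omega\le1$.

Let $D_if$ be the derivative of the multilinear form of $f$ in $x_i$, and let $d(f)$ be the vector with entries $d_i(f)=\max_{x\in\{\pm1\}^M}|D_if(x)|$. Then $d(fg)\le\|f\|_\infty d(g)+\|g\|_\infty d(f)$, and the oscillation of $f$ is at most $2\|d(f)\|_1$. Because $Pf=f(F_1,\dots,F_M)$ and $\tanh$ is $1$-Lipschitz, we have Dobrushin's inequality
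\begin{equation}\label{eq:dob}
d_j(Pf)\le\sum_id_i(f)|J^*_{ij}| .
\end{equation}

\section{Statistical Results}\label{s:stat}

\begin{lemma}[Uniform deviation]\label{l:dev}
With probability at least $1-\delta/2$, every function $f$ satisfies
\[
|\hE f-\bE f|\lesssim[f]_{3/\sqrt p}\sqrt{\Lambda/T}+[f]_{3/p}\,\Lambda/T .
\]
If $r<4$, the same statement holds with $E_{\theta^*}$ in place of $\bE$.
\end{lemma}

\begin{lemma}[Stationary points]\label{l:stat}
Let $L=Ef_m$, where $E$ is $\bE$ or $E_{\theta^*}$. There is a constant $C_0(r,b)$ such that, for any $\lambda>0$, if $\widehat\theta_m\in\Theta$ and $g$ satisfy \eqref{eq:vi} and $\|g-\nabla L(\widehat\theta_m)\|_\infty\le\lambda/C_0$, then
\[
\|\widehat J_m-J_m^*\|_2^2\lesssim\min\{\rho_m\lambda^2,\lambda\},\qquad\|\widehat\theta_m-\theta_m^*\|_1\le C_0(\rho_m+1)\lambda .
\]
\end{lemma}

\begin{lemma}[Perturbation]\label{l:pert}
If $r<4$, then $|E_\theta\chi_B-E_{\theta^*}\chi_B|\le\frac{|B|}{1-\beta}\max_m\|\theta_m-\theta_m^*\|_1$.
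\end{lemma}

The last two lemmas assume the conditions of Theorem \ref{thm:main}(c). For an affine function $\ell$ of $x$, put $e(\ell)=\max_{0\le j\le M}|\pi(\ell x_j)|$.

\begin{lemma}[Pairs control all moments]\label{l:pairs}
If $\ell$ is affine with slope $\Delta$, then $\|\Delta\|_\infty\le\frac{84}{47}e(\ell)$ and $|\ell|_*\le1.21\,e(\ell)$.
\end{lemma}

\begin{lemma}[Contraction]\label{l:con}
If all rows of $\theta$ lie in $\Theta(1,1/4)$, then for all $m$ and $0\le j\le M$,
\[
\big|\pi_\theta(\psi(u_m)x_j)-\pi(\psi(u_m^*)x_j)\big|\le0.48\max_ie(u_i-u_i^*).
\]
\end{lemma}

\section{Proofs of Statistical Results}\label{s:statproof}

\subsection{Proof of Theorem \ref{thm:main}}

\paragraph{Part 1: The Unbiased Loss.}
By Lemma \ref{l:dev} and \eqref{eq:grad}, if $C_1$ is large then $|\hE\partial_jf_m-\bE\partial_jf_m|\le\lambda/(2C_0)$ for all $j$, $m$ and $\theta_m\in\Theta$. Applying Lemma \ref{l:stat} and summing over rows proves (a).

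\paragraph{Part 2: Controlling the Simulations.}
In (b) and (c) we may assume $\lambda\le1$, since otherwise the zero estimate has squared error at most $r^2\min\{s,M\}$. Thus $\Lambda\le T$. Given $\theta^n$, apply Lemma \ref{l:dev} to the simulated path, with observation rate $1$, length $T^2$ and confidence parameter $\delta/(n_*+1)$. Apply it also to the data. With probability at least $1-\delta$, for all $f$, $n$ and $k$,
\begin{equation}\label{eq:event}
|\tE_nf-E_{\theta^n}f|\lesssim[f]_3\,\lambda,\qquad
|\hE f^{\le k}-E_{\theta^*}f^{\le k}|\lesssim[f]_3\Big(\sqrt{\frac{\Lambda}{p^kT}}+\frac{\Lambda}{p^kT}\Big).
\end{equation}
We work on this event. Note also that $2^{-n_*}\le0.96^{n_*}\le T^{-1/2}\le\lambda$.

\paragraph{Part 3: Networks with $r<4$.}
We show by induction that
\begin{equation}\label{eq:ind}
\max_m\|\theta_m^n-\theta_m^*\|_1\le2C_0(\rho+1)\lambda_n .
\end{equation}
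This holds at $n=0$ when $C_1$ is large. Assume it at $n$, and let $g=\partial_jf_m$ at any point of $\Theta$. Splitting by degree commutes with $\partial_j$. So the $j$th derivative of the smooth part of \eqref{eq:est2} differs from $E_{\theta^*}g$ by
\[
(\hE-E_{\theta^*})g^{\le q}+(\tE_n-E_{\theta^n})g^{>q}+(E_{\theta^n}-E_{\theta^*})g^{>q}.
\]
The first two terms are $O(\lambda)$ by \eqref{eq:grad} and \eqref{eq:event}. For the third, $|B|\le2^{|B|}$ and $q^{q/2}\ge\rho+1$ give
\[
\sum_{|B|>q}|B|\,|c_B(g)|\le q^{-q}[g]_{2q}\le\frac{\varepsilon_q}{\rho+1},\qquad\varepsilon_q=4q^2e^{b+2q}q^{-q/2}.
\]
By Lemma \ref{l:pert} and \eqref{eq:ind}, the third term is at most $2C_0\varepsilon_q\lambda_n/(1-\beta)$ in absolute value. Since $\varepsilon_q\to0$, the total error is at most $\lambda_n/(2C_0)$ once $C_1$ and $q_0$ are large.

Lemma \ref{l:stat} now applies with penalty $\lambda_n$. It yields \eqref{eq:ind} at $n+1$, because $\lambda_n\le2\lambda_{n+1}$. In the last round $\lambda_{n_*}\lesssim\lambda$, and the $\ell_2$ bound of the same lemma proves (b).

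\paragraph{Part 4: The Estimator Based on Pairs.}
We have $[\psi(u_m^n)x_j]_3\le3\tan1$. So by \eqref{eq:event}, for large $C_1$, each simulated average in \eqref{eq:est3} is within $\kappa$ of its $\pi_{\theta^n}$ mean. Likewise $|\hE\chi_B-E_{\theta^*}\chi_B|\le\kappa$ for $|B|\le2$.

Let $e_n=\max_me(u_m^n-u_m^*)$. We claim that
\begin{equation}\label{eq:ind2}
3\kappa+0.48e_n\le\tau_n .
\end{equation}
This holds at $n=0$ since $e_0\le1/2$. Assume it at $n$. The identity $E_{\theta^*}[(y_m-u_m^*)x_j]=\pi(\psi(u_m^*)x_j)$ and Lemma \ref{l:con} show that $\theta_m^*$ is feasible in \eqref{eq:est3}. Subtracting the constraints at $\theta_m^{n+1}$ and $\theta_m^*$, and using $\|\theta_m^{n+1}-\theta_m^*\|_1\le1$, gives $e_{n+1}\le2\tau_n+\kappa$. Hence
\[
3\kappa+0.48e_{n+1}\le0.96\tau_n+3.48\kappa\le\tau_{n+1},
\]
which proves \eqref{eq:ind2}.

It follows that $e_{n_*+1}\lesssim\lambda$. By Lemma \ref{l:pairs}, $\Delta=\widehat J_m-J_m^*$ satisfies $\|\Delta\|_\infty\lesssim\lambda$. Feasibility of $\theta_m^*$ gives $\|\widehat J_m\|_1\le\|J_m^*\|_1$, so at least half of the $\ell_1$ mass of $\Delta$ lies on the support of $J_m^*$. Therefore $\|\Delta\|_1\le\min\{2\rho_m\|\Delta\|_\infty,1/2\}$. Summing $\|\Delta\|_2^2\le\|\Delta\|_\infty\|\Delta\|_1$ over rows proves (c). \qed

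\subsection{Proof of Lemma \ref{l:dev}}

As in \cite{mrw}, we bound one monomial at a time. Fix $B$ with $|B|=k\ge1$, and let $\zeta_t=\chi_B(\widehat S_t,\widehat S_{t+1})$. Let $\mathcal F_t$ be generated by $X$ and $W$ up to time $t$. Then
\[
|\zeta_t|\le(2/p)^k,\qquad\E[\zeta_t^2\mid\mathcal F_{t-1}]\le(4/p)^k,\qquad\E[\zeta_t\mid\mathcal F_{t-1}]=\varphi(S_{t-1}),
\]
where $\varphi(x)=\E[\chi_B(S_1,S_2)\mid S_0=x]$. The terms $\zeta_t-\varphi(S_{t-1})$ are martingale differences along even $t$, and also along odd $t$. Bernstein's inequality for martingales gives, with probability at least $1-4e^{-z}$,
\[
|\hE\chi_B-\bE\chi_B|\lesssim\sqrt{(4/p)^kz/T}+(2/p)^kz/T .
\]
Take $z=Ck\Lambda$ with $C$ a large universal constant. There are at most $(2M)^k$ sets of size $k$, so the bounds hold for all $B$ together with probability at least $1-\delta/4$. Multiply by $|c_B(f)|$, use $k2^k\lesssim3^k$, and sum over $B$.

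Now let $\beta<1$. By \eqref{eq:dob} and the product rule, $\|d(P^t\varphi)\|_1\le k\beta^t$. So $G=\sum_{t\ge0}(P^t\varphi-\pi\varphi)$ is bounded by $2k/(1-\beta)$, and $\varphi-\pi\varphi=G-PG$. Up to two boundary terms, $\sum_t(\varphi(S_{t-1})-\pi\varphi)$ is thus a martingale with increments $O(k)$. Azuma's inequality and the same union bound give $|\bE\chi_B-E_{\theta^*}\chi_B|\lesssim k^{3/2}\sqrt{\Lambda/T}$ for all $B$, with probability at least $1-\delta/4$. This is absorbed in the stated bound. \qed

\subsection{Proof of Lemma \ref{l:stat}}

Under either choice of $E$, the conditional mean of $y_m$ given $x$ is $\tanh u_m^*$. So $\nabla L(\theta_m^*)=0$ by \eqref{eq:grad}. Also, the law of $x$ is a mixture of product laws whose coordinate variances are at least $\operatorname{sech}^2(b+\beta)$.

Put $\ell=\widehat u_m-u_m^*$, $a=E\ell$ and $\Delta=\widehat J_m-J_m^*$. Then $\|\widehat\theta_m-\theta_m^*\|_1\le|a|+2\|\Delta\|_1$. The Hessian of $L$ has entries $E[x_jx_kf_m]$, so for some $c(r,b)>0$,
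\[
\langle\nabla L(\widehat\theta_m),\widehat\theta_m-\theta_m^*\rangle\ge e^{-b-\beta}E\ell^2\ge c\,(a^2+\|\Delta\|_2^2).
\]
Let $\eta=\lambda/C_0$ with $C_0\ge4$, and let $I$ be the support of $J_m^*$. Taking $\theta_m=\theta_m^*$ in \eqref{eq:vi} bounds the left side by $\eta(|a|+2\|\Delta\|_1)+\lambda(2\|\Delta_I\|_1-\|\Delta\|_1)$. Hence
\[
c\,(a^2+\|\Delta\|_2^2)+\tfrac\lambda2\|\Delta\|_1\le\eta|a|+2\lambda\|\Delta_I\|_1 .
\]
The right side is $O(\lambda)$ because $\Theta$ is bounded. Using instead $\|\Delta_I\|_1\le\sqrt{\rho_m}\|\Delta\|_2$ and Young's inequality, we get
\[
a^2+\|\Delta\|_2^2+\lambda\|\Delta\|_1\lesssim\eta^2+\rho_m\lambda^2,\qquad\|\widehat\theta_m-\theta_m^*\|_1\lesssim\eta+\rho_m\lambda ,
\]
with constants that do not depend on $C_0$. For large $C_0$ this proves the $\ell_1$ bound, and also the $\ell_2$ bound when $\rho_m\ge1$.

If $\rho_m=0$, then $\|g\|_\infty\le\eta+e^{b+\beta}\|\widehat\theta_m-\theta_m^*\|_1\lesssim\eta$. So $\|g\|_\infty<\lambda$ for large $C_0$. Taking $\theta_m=(\widehat h_m,0)$ in \eqref{eq:vi} forces $\widehat J_m=0$. \qed

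\subsection{Proof of Lemma \ref{l:pert}}

Run the two chains $S'$ and $S$ from the same state, using the same uniform random variable for each node and time. Let $D=\max_m\|\theta_m-\theta_m^*\|_1$ and $z_t=\max_m\E|S'_{t,m}-S_{t,m}|$. Since $\tanh$ is $1$-Lipschitz, $z_t\le D+\beta z_{t-1}$, and so $z_t\le D/(1-\beta)$. The two values of $\chi_B$ differ by at most the sum of the coordinate differences over $B$. Let $t\to\infty$. \qed

\subsection{Proof of Lemma \ref{l:pairs}}

Write $e=e(\ell)$, $\epsilon=\|\Delta\|_\infty$ and $\mu_j=\pi x_j=\pi F_j$.

\paragraph{Elementary Bounds.}
We have $|F_m|\le1/2$, and the values of $F_m$ lie in an interval of length $1/2$. Since $1/4+J_m^{*\top}x\ge0$, monotonicity gives $F_m\le1/4+J_m^{*\top}x$. In the same way $F_m\ge-1/4+J_m^{*\top}x$. So $\|\mu\|_\infty\le1/4+\|\mu\|_\infty/4$, that is, $\|\mu\|_\infty\le1/3$. Consequently
\[
\pi F_m^2\le\pi(u_m^*)^2\le\tfrac1{16}\big(1+\tfrac23+1\big)=\tfrac16 .
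\]

\paragraph{A Covariance Identity.}
This step is a dynamic form of the estimate in \cite{foll}. Under a product law, exposing one coordinate at a time gives $|\Cov(f,g)|\le\sum_id_i(f)d_i(g)$. Iterating the law of total covariance then gives
\[
|\Cov_\pi(f,g)|\le\sum_{t\ge0}\|d(P^tf)\|_\infty\|d(P^tg)\|_1\le\tfrac87\|d(f)\|_\infty\|d(g)\|_1 .
\]
The last step uses \eqref{eq:dob}: the absolute column sums of $J^*$ are at most $1/2$ and its absolute row sums are at most $1/4$. Likewise $\|d(P\ell)\|_\infty\le\epsilon/2$. Conditioning once on the previous state yields, for every $g$,
\begin{equation}\label{eq:cov}
\pi(\ell g)=\pi\ell\cdot\pi g+\sum_i\Delta_i\,\pi\big((1-F_i^2)PD_ig\big)+R,\qquad|R|\le\tfrac47\epsilon\|d(Pg)\|_1,
\end{equation}
where $R=\Cov_\pi(P\ell,Pg)$.

\paragraph{Degree One.}
Apply \eqref{eq:cov} to $\ell-\Delta_jx_j$ and $g=x_j$. It gives $|\Cov_\pi(\ell,x_j)-\Delta_j(1-\mu_j^2)|\le\epsilon/7$. Since $|\Cov_\pi(\ell,x_j)|\le4e/3$, maximizing over $j$ gives $(8/9-1/7)\epsilon\le4e/3$. Thus $\epsilon\le\frac{84}{47}e$. For $|B|\le1$ we have $|\pi(\ell\chi_B)|\le e$ by definition.

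\paragraph{Degree Two.}
For $i\ne j$ write $x_ix_j=\mu_jx_i+\mu_ix_j-\mu_i\mu_j+g$, where $g=(x_i-\mu_i)(x_j-\mu_j)$. The affine part contributes at most $7e/9$ to $|\pi(\ell x_ix_j)|$. We have $Pg=(F_i-\mu_i)(F_j-\mu_j)$, so $\|d(Pg)\|_1\le1/4$. The standard deviations of $F_i$ and $F_i^2$ are at most $1/4$ and $1/8$. Therefore $|\pi g|\le1/16$ and
\[
\big|\pi\big((1-F_i^2)PD_ig\big)\big|=|\Cov_\pi(F_i^2,F_j)|\le\tfrac1{32},
\]
and the same holds with $i$ and $j$ exchanged. By \eqref{eq:cov},
\[
|\pi(\ell x_ix_j)|\le\big(\tfrac79+\tfrac1{16}\big)e+\big(\tfrac1{16}+\tfrac17\big)\epsilon\le\big(\tfrac{121}{144}+\tfrac{69}{188}\big)e\le1.21e .
\]

\paragraph{Higher Degrees.}
Cauchy--Schwarz gives $\pi|F_{B'}|\le2^{2-|B'|}/6$ whenever $|B'|\ge2$. For $|B|=k\ge3$ we also have $\|d(F_B)\|_1\le k2^{1-k}/4$. So \eqref{eq:cov} gives
\[
|\pi(\ell\chi_B)|\le\frac{2^{2-k}}6e+\Big(\frac{k2^{3-k}}6+\frac{k2^{1-k}}7\Big)\epsilon .
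\]
This is largest at $k=3$, where it is at most $(\frac1{12}+\frac{51}{47})e\le1.17e$. \qed

\subsection{Proof of Lemma \ref{l:con}}

Let $D=\max_m|u_m-u_m^*|_*$ and $F'_m=\tanh u_m$. Both $[u_m]_1$ and $[u_m^*]_1$ are at most $1/2$. Factoring a difference of powers gives $|u_m^k-(u_m^*)^k|_*\le k2^{1-k}D$. Put $\tau=\tan(1/2)<0.5464$, so that $\tau^2<0.3$. Summing the Taylor series gives
\begin{equation}\label{eq:series}
|F'_m-F_m|_*\le(1+\tau^2)D\le1.3D,\qquad|\psi(u_m)-\psi(u_m^*)|_*\le\tau^2D\le0.3D .
\end{equation}

Let $\eta=\max_B|(\pi_\theta-\pi)\chi_B|$. By stationarity, for nonempty $B$,
\[
(\pi_\theta-\pi)\chi_B=(\pi_\theta-\pi)F'_B+\pi(F'_B-F_B).
\]
The first term is at most $0.3\eta$ in absolute value. For $|B|\ge2$ this follows from $[F'_B]_1\le\tau^2$. For $B=\{m\}$ we may subtract a constant, and $[F'_m-\tanh h_m]_1\le\tan\frac12-\tan\frac14<0.3$.

Replacing one factor at a time bounds the second term by $|B|\tau^{|B|-1}\cdot1.3D\le1.421D$. Hence $\eta\le2.03D$.

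Finally, $[\psi(u_m)x_j]_1\le\tau-\frac12<0.047$. By \eqref{eq:series}, the quantity in the lemma is at most $0.047\eta+0.3D\le0.396D$. Lemma \ref{l:pairs} completes the proof, since $0.396\times1.21<0.48$. \qed

\section{Proof of the Optimization Result}\label{s:opt}

The programs \eqref{eq:est3} are linear and of polynomial size. The other losses and their gradients can be evaluated from \eqref{eq:product}. To extract $f_m^{\le q}$, multiply every variable by an indeterminate and truncate the resulting univariate polynomial.

The function $f_m$ and its first two derivatives have $[\,\cdot\,]_\omega$ norm at most $\omega^3e^{b+\omega\beta}$, and $|\hE f|\le[f]_{2/p}$. The condition $\lambda\le1$ gives $p^{-2}e^{r/p}\le T$ in (a) and $p^{-q}\le T$ in (b). So the range of each objective and the Lipschitz constant $K$ of the gradient of its smooth part are bounded by polynomials in $M$ and $T$.

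A proximal gradient step $\theta_m\to\theta_m^+$ of size $1/K$ lowers the objective by at least $\frac K2\|\theta_m^+-\theta_m\|_2^2$. Moreover $\theta_m^+$ satisfies \eqref{eq:vi} for a vector $g$ within $2K\|\theta_m^+-\theta_m\|_2$ of the gradient at $\theta_m^+$. Each penalty is at least $T^{-1/2}$. So within polynomially many steps this discrepancy is at most the penalty divided by $2C_0$. Parts 1 and 3 above used only half of the tolerance of Lemma \ref{l:stat}, so their conclusions still hold. \qed

\section{Lower Bound Results}\label{s:low}

Theorem \ref{thm:lower} rests on the following bound.

\begin{lemma}[Divergence]\label{l:kl}
Let $\nu=0$ and let $X_0$ be uniform. Suppose all edges of $A$ lead from a set of sources to a disjoint set of targets, each row sums to zero, and all row and column $\ell_1$ norms are at most $1$. The laws of $(W,Z)$ satisfy $\mathrm{KL}(\mathbb P_A\|\mathbb P_0)\le p^2T\|A\|_F^2/8$.
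\end{lemma}

Theorem \ref{thm:hard} has three ingredients. The first is a pair of logistic models that agree on any $k$ covariates. Let $n=2(k+1)^2$ and
\[
\phi_{j,\alpha}(z)=\E\,\sigma\big(\alpha(j+\mathrm{Bin}(n-k,z))/n\big).
\]

\begin{lemma}[Matching mixtures]\label{l:mix}
There is a universal integer $C_2\ge1$ such that the following holds for large $k$. There are $\alpha_0,\alpha_1\in(0,1)$ with $\alpha_0-\alpha_1=\exp(-k^{C_2})$, and laws $G_0,G_1$ on $n+1$ points of $[\frac12,\frac12+\frac1k]$, such that
\[
\int Q\,dG_0=\int Q\,dG_1,\qquad\int Q\phi_{j,\alpha_0}\,dG_0=\int Q\phi_{j,\alpha_1}\,dG_1
\]
for all $0\le j\le k$ and all polynomials $Q$ of degree at most $k$.
\end{lemma}

The second ingredient is reliable computation, and it is the only place where $r>4$ is used. Let $\beta>1$, and let $x_*>0$ solve $x_*=\tanh(\beta x_*)$. Logical values are $\pm1$, with $+1$ meaning true. We represent a gate by a \emph{unit}, which is a chain of $N$ blocks of $N$ nodes each. A node in any block but the first has field $u_m=\beta\bar x$, where $\bar x$ is the average spin of the preceding block.

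The first block depends on the gate. Let $\bar x$ and $\bar x'$ now denote the averages of the last blocks of the input units. For a copy gate the field is $\beta\bar x$. For a NAND gate it is $(x_*-\bar x-\bar x')/2$. For a fair coin the first block is a single node with field zero, whose spin is the value of the gate. All these rows lie in $\Theta(r,1/2)$.

\begin{lemma}[Reliable gates]\label{l:gate}
There is $c_r>0$ such that, for large $N$, there are laws $\Gamma_+,\Gamma_-$ on $\{\pm1\}^N$ with the following properties. They are mirror images, and the first spin has mean at least $3x_*/4$ under $\Gamma_+$. Suppose each input block of a unit lies in the support of the law for its logical value. Then the conditional law of the last block is within $e^{-c_rN}$ of $\Gamma_v$ in total variation, where $v$ is the value of the gate. For a coin this holds conditionally on $v$.
\end{lemma}

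The third ingredient is a published theorem. We use the version for parties who follow the protocol, over a field of characteristic two.

\begin{theorem}[Ben-Or, Goldwasser and Wigderson \cite{bgw}; see \cite{al}]\label{t:bgw}
Let $n\ge2k+1$. Suppose a map from $n$ inputs to $n$ outputs is computed by a Boolean circuit of size $H$. There is an $n$-party protocol, using private channels and fair coins, in which party $i$ holds input $i$ and always obtains output $i$. Its total circuit size is polynomial in $n$ and $H$. For every set $I$ of at most $k$ parties, the law of their joint view (inputs, coins and received messages) depends on the inputs only through the inputs and outputs of $I$.
\end{theorem}

\section{Proofs of Lower Bound Results}\label{s:lowproof}

\subsection{Proof of Theorem \ref{thm:lower}}

Set
\[
s'=\min\{s,M/\lambda\},\quad d=\lceil s'/M\rceil,\quad n=\lfloor M/(3d)\rfloor,\quad k=\lfloor\min\{n,s'\}/2\rfloor,\quad N=d^2k .
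\]
Treating $d=1$ and $d\ge2$ separately shows that $s'\lesssim N\le s'/2$. Also $d\le2/\lambda$ and $n\ge\lfloor M^\gamma/6\rfloor$.

Consider binary matrices $G$ made of $d\times d$ blocks of size $n\times n$, where each block is the matrix of an injection from its first $k$ rows into its columns. Each $G$ has $N$ ones, with at most $d$ in any row or column. A uniformly random $G$ shares at least $N/2$ ones with a given one with probability at most $2^N(2/n)^{N/2}$. Greedy selection therefore gives at least $(n/8)^{N/2}$ matrices at pairwise squared Frobenius distance at least $N$.

For each of them, let $A$ have the block $c\lambda[G,-G]$ from $2dn$ sources to $dn$ targets, and zeros elsewhere. For $c\le1/4$ these matrices belong to the stated class and satisfy the conditions of Lemma \ref{l:kl}. Their divergences from $\mathbb P_0$ are at most $c^2N\log M/4$. For large $M$ the logarithm of their number is at least $\gamma N\log M/4$. Their pairwise squared distances are at least $2c^2\lambda^2N$. Fano's inequality, with $c$ small in terms of $\gamma$, gives the result because $s'\lambda^2=\min\{s\lambda^2,M\lambda\}$. \qed

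\subsection{Proof of Theorem \ref{thm:hard}}

Put $k=\lceil M^c\rceil$, $p=\exp(-k^{C_2+1})$ and $N=k^{C_2+3}$. Then $T\le p^{-k}$, and $p<1/M$ for large $M$. Take $n$, $\alpha_0,\alpha_1$ and $G_0,G_1$ from Lemma \ref{l:mix}. All limits below are as $M\to\infty$.

\paragraph{Part 1: One Round of Computation.}
A \emph{sharing} of a secret $a\in\{0,1\}$ is a string $w\in\{0,1\}^n$ of parity $a$. Party $i$ inputs $w_i$ and a fresh uniform string $R_i$. Using $R_1\oplus\dots\oplus R_n$ as its random seed, the map to be computed returns $(w_i',\xi_i)$ to party $i$. Here $w'$ is a uniform sharing of the same secret.

Independently of $w'$, the vector $\xi\in\{\pm1\}^n$ is generated as follows. Draw $z\sim G_a$. Then draw the $\xi_i$ i.i.d.\ so that the first spin of a block with law $\Gamma_{\xi_i}$ equals $+1$ with probability $z$. By Lemma \ref{l:gate} this is possible once $1/k\le3x_*/8$, and $\mathbb P(\xi_i=1\mid z)$ is affine in $z$. A circuit of size $k^{O(1)}$ with rounded probabilities samples $\xi$ to within $p^{k+1}$ in total variation.

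Apply Theorem \ref{t:bgw} to this map. Write the protocol, including the generation of the $R_i$, as a circuit of $k^{O(1)}$ NAND, copy and coin gates in $L$ layers. Each layer reads only the one before it. The first layer reads $w$, and the last consists of the gates holding $w'$ and $\xi$. Each gate belongs to one party, whose view determines its inputs and its value.

\paragraph{Part 2: The Two Networks.}
Replace each gate by a unit, and let the first layer read the units holding $w'$. Let $U_i\in\{0,1\}$ be the state of the first node in the last block of the unit holding $\xi_i$. Add a node $Y$ that fires with probability $\sigma(\frac\alpha n\sum_iU_i)$ and has no outgoing edges.

This uses $k^{O(1)}$ nodes, with a universal exponent. So for a small universal $c$ it uses at most $M$, and we make the remaining nodes isolated. Taking $\alpha=\alpha_0$ or $\alpha_1$ defines $A^0$ and $A^1$. They have the same bias $\nu$, and
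\begin{equation}\label{eq:sep}
\|A^0-A^1\|_F=\exp(-k^{C_2})/\sqrt n>2p .
\end{equation}

The blocks occupy positions $1,\dots,LN$ around a cycle. \emph{Round $t$} consists of position $j$ at time $t+j$ for each $j$, together with $Y$ at time $t+LN+1$. It reads its input from round $t-LN$. The rounds in one residue class modulo $LN$ form a \emph{thread}. Only the rounds $-LN,\dots,T-1$ meet the observation window, and there are at most $T+M$ of them.

To define $X_0$, draw a fair secret $a$. Start the rounds $-LN,\dots,-1$ from independent uniform sharings of $a$, encoded by independent blocks with laws $\Gamma_\pm$. Run them until time $0$, and set $Y=0$ at that time. This law does not involve $\alpha$.

Let $\mathbb Q_a$ be the law of $(W,Z)$ under $A^a$, given that the secret is $a$. We will show that $\mathrm{TV}(\mathbb Q_0,\mathbb Q_1)\to0$. Since $\mathbb P_{A^a}$ is a mixture giving weight $1/2$ to $\mathbb Q_a$, it follows that $\mathrm{TV}(\mathbb P_{A^0},\mathbb P_{A^1})\le1/2+o(1)$. By \eqref{eq:sep}, the two error probabilities then sum to at least $1/2-o(1)$, which proves the theorem.

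\paragraph{Part 3: An Ideal Process.}
Run the logical circuit without errors. Given all logical values, draw the last block of each unit independently from $\Gamma_v$, where $v$ is the value of its gate. Draw its other blocks from their true conditional law given its input blocks (or coin) and its last block. Draw $Y$ as before.

By Lemma \ref{l:gate}, coupling one gate evaluation at a time shows that this process differs from the real one with probability at most $(T+M)Me^{-c_rN}\to0$. From now on we work with the ideal process.

\paragraph{Part 4: Observations Come in Small Clusters.}
A \emph{probe} is a node and time at which $W_{t,i}=1$. A \emph{cluster} is a maximal run of consecutive rounds in one thread, each of which contains a probe. If a cluster has more than $k$ probes, then some $k+1$ consecutive rounds of a thread contain at least $k+1$ probes. This has probability at most
\[
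(T+M)\big((k+1)Mp\big)^{k+1}\le2p\big((k+1)M\big)^{k+1}=\exp\big(-k^{C_2+1}+O(k\log k)\big)\to0 .
\]

Fix a $W$ for which every cluster has at most $k$ probes. Given the secret, a cluster is generated from its own fresh randomness and its encoded input sharing. That sharing is either initial or determined by the seed of the preceding round, which belongs to no cluster. So different clusters are independent given the secret.

\paragraph{Part 5: A Cluster Does Not Reveal the Secret.}
Fix a cluster. Choose a set $I$ of $k$ parties containing the owners of all its probed units. Let $\mathcal D$ consist of
\begin{itemize}
\item the restrictions to $I$ of all sharings that enter or leave a round of the cluster;
\item the strings $R_I$ of each round;
\item for each round, the triple formed by $\xi_I$, the last blocks of the units holding $\xi_I$, and $Y$.
\end{itemize}
Since $k<n$, the first two groups are independent uniform bits. They are independent of the triples, which are i.i.d.\ across rounds.

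Suppose first that $\xi$ is sampled exactly. The probability of given values $\xi_I=v$, given blocks $(B_i)_{i\in I}$ and $Y=1$ is
\[
\prod_{i\in I}\Gamma_{v_i}(B_i)\int\mathbb P(\xi_I=v\mid z)\,\phi_{j,\alpha_a}(z)\,dG_a(z),\qquad j=\sum_{i\in I}U_i .
\]
Without the condition $Y=1$, the factor $\phi_{j,\alpha_a}$ is absent. Now $\mathbb P(\xi_I=v\mid z)$ is a polynomial of degree at most $k$. By Lemma \ref{l:mix}, neither probability depends on $a$. With the rounded sampler, the two laws of a triple therefore differ by at most $2p^{k+1}$.

By Theorem \ref{t:bgw}, applied to each round with its fresh coins, the conditional law of the views of $I$ given $\mathcal D$ does not depend on $a$. These views determine the logical inputs and values of all units owned by $I$. Their last blocks and input blocks are either part of $\mathcal D$ or independent draws from $\Gamma_\pm$. Their remaining blocks are drawn by rules that do not involve $a$. Hence the conditional law of the probed values given $\mathcal D$ does not depend on $a$.

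Summing over clusters, the two laws of $Z$ given $W$ differ by at most $2(T+M)p^{k+1}\to0$. Together with Parts 3 and 4, this gives $\mathrm{TV}(\mathbb Q_0,\mathbb Q_1)\to0$. \qed

\subsection{Proof of Lemma \ref{l:kl}}

Pair the source spins $U$ at time $t-1$ with the target spins $V$ at time $t$, revealing a thinned copy of $X_0$ as well. These $T$ pairs are i.i.d., and all other spins are independent fair coins. It is enough to bound the divergence for one pair.

Let $I$ and $O$ be the sources and targets at which $W=1$. A spin with mean $z$ has divergence at most $z^2$ from a fair spin. The chain rule and Jensen's inequality therefore bound the divergence by
\begin{equation}\label{eq:chain}
p\sum_m\E\Big(\E\big[F_m(U)\mid I,\,O\setminus\{m\},\,U_I,\,V_{O\setminus\{m\}}\big]\Big)^2 .
\end{equation}

We compare the other targets with erasure channels, as in information percolation arguments \cite{pw}. Since $[F_i]_1\le\tan\frac14<1$, the spin $V_i$ can be generated as follows. With probability $|c_B(F_i)|$, choose the set $B_i=B$ and output $\operatorname{sign}(c_B(F_i))\chi_B(U)$. With the remaining probability, set $B_i=\emptyset$ and output a fair spin. Then
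\[
\mathbb P(j\in B_i)\le[F_i-\tanh(u_i-J_{ij}x_j)]_1\le\sec^2(\tfrac14)|J_{ij}|\le2|J_{ij}| .
\]
The set $R=I\cup\bigcup_{i\in O\setminus\{m\}}B_i$ is independent of $U$. The column bound gives $\mathbb P(j\in R)\le2p$ for each source $j$.

The conditioning variables in \eqref{eq:chain} are functions of $U_R$ and of randomness independent of $U$. Also $c_\emptyset(F_m)=0$, because $h_m=0$ makes $F_m$ odd. So the $m$th expectation is at most
\[
\sum_Bc_B(F_m)^2\,\mathbb P(B\subseteq R)\le2p\,\E F_m(U)^2\le2p\|J_m\|_2^2 .
\]
Sum over $m$ and $t$, and use $J=A/4$. \qed

\subsection{Proof of Lemma \ref{l:mix}}

Let $\varrho=1+1/n$ and $\alpha_0=n\log\varrho$. Let $z_l=\frac12+\frac l{kn}$ for $0\le l\le n$, and $Q_i(z)=z^i(1-z)^{k-i}$. Let $V(\alpha)$ be the matrix whose rows are the values at these points of the functions $Q_i$ and $Q_i\phi_{j,\alpha}$, for $0\le i,j\le k$.

\paragraph{Full Row Rank.}
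A linear relation among the rows of $V(\alpha_0)$ gives an identity $\sum_ic_iQ_i+\sum_{i,j}c_{ij}Q_i\phi_{j,\alpha_0}=0$, because these polynomials have degree at most $n$. Put $f(x)=\varrho^x/(1+\varrho^x)$ and
\[
P_i(x)=\frac{(x)_i\,(n-x)_{k-i}}{(n)_k},
\]
where $(x)_i$ is a falling factorial. For integers $0\le l\le n$ we have $P_i(l)=\binom{n-k}{l-i}/\binom nl$. The $P_i$ are linearly independent, since $P_i$ vanishes at $0,\dots,i-1$ but not at $i$. Comparing coefficients of $\binom nlz^l(1-z)^{n-l}$ shows that
\[
H(x)=\sum_ic_iP_i(x)+\sum_{d=-k}^k\Big(\sum_{i,j:\,j-i=d}c_{ij}P_i(x)\Big)f(x+d)
\]
vanishes at $x=0,\dots,n$.

Multiplying $H$ by $\prod_d(1+\varrho^{x+d})$ gives a function $\sum_{m=0}^{2k+1}R_m(x)\varrho^{mx}$, with polynomials $R_m$ of degree at most $k$. By repeated use of Rolle's theorem, a nonzero function of this form has at most $(2k+2)(k+1)-1=n-1$ real zeros. So $H$ vanishes identically, also as a meromorphic function.

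The function $f(x+d)$ has infinitely many poles, all on the line $\operatorname{Re}x=-d$. Its polynomial coefficient in $H$ must therefore be zero. Hence all $c_{ij}$ vanish, and then so do all $c_i$.

\paragraph{Perturbation.}
The entries of $V(\alpha_0)$ are rational numbers of bit length $k^{O(1)}$. Choose columns forming an invertible square submatrix $V'(\alpha_0)$. By Cramer's rule its inverse has norm at most $\exp(k^{O(1)})$.

The entries of $V(\alpha)$ are $1$-Lipschitz in $\alpha$. So for a large universal $C_2$ and $\alpha_1=\alpha_0-\exp(-k^{C_2})$, the matrix $V'(\alpha_1)$ is invertible, and its inverse has at most twice that norm. Let $G_0$ be uniform on the $z_l$. Obtain $G_1$ by adding the vector
\[
V'(\alpha_1)^{-1}\big(V(\alpha_0)-V(\alpha_1)\big)G_0
\]
on the chosen columns. Then $V(\alpha_1)G_1=V(\alpha_0)G_0$. For large $C_2$ each added entry is smaller than $1/(n+1)$ in absolute value, so $G_1\ge0$. The $Q_i$ span all polynomials of degree at most $k$. This gives the stated identities, and it shows that $G_1$ has total mass one. \qed

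\subsection{Proof of Lemma \ref{l:gate}}

Let $g(x)=\tanh(\beta x)$. By strict concavity on $(0,\infty)$ we have $g'(x_*)<1$. Choose $\eta\in(0,x_*/4)$ and $\gamma\in(0,1)$ with $g'\le\gamma$ on $[x_*-\eta,\infty)$. Call a block \emph{good for $v$} if its average is within $\eta$ of $vx_*$.

The \emph{reference chain} is a unit whose first block is identically $v$. Let $\Gamma_v$ be the law of its last block, conditioned on being good for $v$. Symmetry and exchangeability give the first two claims.

If the input blocks of a copy or NAND unit are good, its first field has sign $v$ and magnitude at least $x_*/4$. Put $y_0=\frac12\tanh(x_*/4)$. The iterates of $g$ converge to $x_*$ uniformly on $[y_0,1]$. So there are $n_0$ and $0<\zeta\le\min\{y_0,(1-\gamma)\eta\}$, depending only on $r$, with the following property: any sequence with $y_1\in[y_0,1]$ and $|y_{i+1}-g(y_i)|\le\zeta$ stays within $\eta$ of $x_*$ for all $i\ge n_0$.

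By Hoeffding's inequality, with probability at least $1-2Ne^{-N\zeta^2/2}$ every block of $N$ nodes has average within $\zeta$ of its conditional mean. On this event all blocks from $n_0$ on are good for $v$. The same holds for a coin unit and for the reference chain, where the first average is exactly $v$.

Now drive the unit and the reference chain with the same uniform variables. If both current blocks are good and differ in $H$ nodes, the next blocks differ in at most $\gamma H$ nodes in expectation. So the last blocks differ with probability at most $N\gamma^{N-n_0}+4Ne^{-N\zeta^2/2}$. The conditioning in the definition of $\Gamma_v$ costs at most a further $2Ne^{-N\zeta^2/2}$. For a suitable $c_r>0$ and large $N$, the total is at most $e^{-c_rN}$. \qed

\end{document}
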